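# Evolving Sparse Halfspaces by Hard-Thresholding: Log-Concave vs. Smooth Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

In Valiant's model of evolution, a classifier is improved by mutation and selection, and the only feedback is its error rate. Angelino and Kanade asked whether low-weight threshold functions can evolve under smooth distributions, or at least under log-concave ones, using simple representations. We answer both parts. Our mutator is a zeroth-order hard-thresholding step: it perturbs one weight and keeps the largest weights. We prove that a single mechanism evolves every sparse threshold function under every centered log-concave distribution with a bounded restricted condition number. Every individual computes one sparse gate, and the number of generations is independent of the dimension. For homogeneous targets, the mechanism is also memoryless, and its fan-in is within a constant factor of that of the target. In contrast, no mechanism with polynomial resources evolves low-weight threshold functions under smooth distributions, even when the smoothness is constant. The same impossibility holds for log-concave distributions that need not be centered.

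## 1 Introduction

Evolvability [15] studies what can be learned when candidate hypotheses can only be compared by their average performance. For sparse threshold functions, the task is

$$\min_{w,\,b}\ \Pr_{x\sim D}\big[\operatorname{sign}(\langle w,x\rangle-b)\ne f(x)\big]\quad\text{s.t.}\quad \|w\|_0\le k, \tag{1}$$

where $f$ is a threshold function of $k^*$ of the $d$ variables, and both $f$ and $D$ are unknown. Selection has access to neither examples nor gradients, so (1) is a non-convex zeroth-order problem with a sparsity constraint.

When $D$ is fixed in advance, statistical query algorithms can be turned into evolutionary mechanisms, at the price of complicated representations [9]. When $D$ is arbitrary, even conjunctions are not evolvable, although large-margin halfspaces become evolvable if the error rate is replaced by a non-linear loss [10]. Between these extremes, Kanade, Valiant and Vaughan [12] evolve homogeneous halfspaces under spherically symmetric and product normal distributions.

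Angelino and Kanade [1] evolve sparse *linear* functions under the squared loss, with sparse representations and a number of generations independent of $d$. They then ask: "is the class of low-weight threshold functions evolvable under smooth distributions, or at least log-concave distributions?" To our knowledge, both parts have remained open. Table 1 summarizes the situation.

**Table 1.** Evolvability results. For the positive log-concave results, the condition number is constant.

| Source | Targets | Distributions | Loss | Generations |
|---|---|---|---|---|
| [9] | halfspaces | one fixed $D$ | 0-1 | $\mathrm{poly}(d,1/\varepsilon)$ |
| [10] | conjunctions | all | 0-1 | not evolvable |
| [12] | homogeneous halfspaces | spherical, product normal | 0-1 | $\mathrm{poly}(d,1/\varepsilon)$ |
| [1] | sparse linear functions | smooth | squared | independent of $d$ |
| **Thm. 1** | homogeneous halfspaces | centered log-concave | 0-1 | $O(k^*/\varepsilon)$ |
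| **Thm. 2** | all halfspaces | centered log-concave | 0-1 | $\mathrm{poly}(k^*,1/\varepsilon)$ |
| **Thm. 3** | low-weight halfspaces | smooth, or uncentered log-concave | 0-1 | not evolvable |

Our approach comes from the zeroth-order hard-thresholding method of de Vazelhes, Zhang, Wu, Yuan and Gu [5]. They probe the objective on small supports and threshold at a relaxed sparsity $k>k^*$. They then compare the progress of a step with the damage of thresholding, working only on the supports of the iterates and of the solution. We make the same comparison, with selection in place of their averaged gradient estimate.

Their theorem needs restricted strong convexity, which the 0-1 loss lacks, and we do not use it. We prove a substitute in which the curvature grows as the solution is approached. That growth is offset by the shrinking of the weights that thresholding removes.

**Contributions.**

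1. We show that hard-thresholding mutations have no spurious local minima for the 0-1 loss, when the hyperplanes pass through a common point deep inside a log-concave distribution.
2. We deduce that sparse threshold functions, with arbitrary weights and thresholds, are attribute-efficiently evolvable under centered log-concave distributions.
3. We prove that the answer is negative for smooth distributions, and that the centering assumption cannot be removed.

## 2 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm and $\mathbb R^F$ for the vectors supported on $F\subseteq[d]$. The operator $H_k$ keeps $k$ entries of largest magnitude and zeroes the others. The $k$-th largest magnitude of an entry of $w$ is $w_{(k)}$, taken to be $0$ if $k>d$. The letters $c,C$ denote positive absolute constants. We assume $d\ge3$ and $\varepsilon\le1/2$.

As in [9], a hypothesis is a possibly randomized map to $\{\pm1\}$. We identify it with its mean $h:\mathbb R^d\to[-1,1]$. Its loss is its error rate,
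$$L(h)=\tfrac12\big(1-\mathbb E_D[fh]\big).$$

**Evolution [15, 1].** A mechanism consists of a set of representations, each computing a hypothesis, together with a polynomial-time mutator, a tolerance $\tau$ and a sample size. In each generation, the mutator produces a multiset of offspring of the current parent, and all their losses are estimated empirically. An offspring is

- *beneficial* if its estimate is at least $\tau$ below that of the parent;
- *neutral* if the two estimates differ by less than $\tau$;
- *deleterious* otherwise.

The next parent is a uniformly random beneficial offspring if one exists, and a uniformly random neutral one otherwise.

A class is *evolvable* over a family of distributions if one mechanism reaches loss at most $\varepsilon$ with probability $1-\varepsilon$, for every target, distribution and starting representation. All resources, including $1/\tau$, must be polynomial in $d$ and $1/\varepsilon$. The mechanism is *attribute-efficient* if it needs $\mathrm{poly}(k^*,1/\varepsilon)$ generations and samples of size $\mathrm{poly}(k^*,1/\varepsilon,\log d)$. Following [1], we treat weights as real numbers.

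**Assumption 1 (centered log-concave).** $D$ has a log-concave density and mean zero.

**Assumption 2 ($(\kappa,s)$-restricted covariance).** For every $s$-sparse $a$, we have $\|a\|^2/\kappa\le\operatorname{Var}\langle a,x\rangle\le\|a\|^2$.

Isotropic log-concave distributions satisfy both assumptions, with $\kappa=1$ and any $s$. For Theorem 3 we also need the class of [1].

**Assumption 3 ($\Delta$-smooth, $G$-nice).** $D$ is the convolution of some distribution with the uniform distribution on $[-\sqrt3\Delta,\sqrt3\Delta]^d$. It has mean zero, $\mathbb Ex_i^2\le1$ for all $i$, and $\|x\|\le G$ on its support.

**Remark 1 (Sampling).** Our positive results hold whether the candidates of a generation share one sample, as in the description in [1], or receive separate samples. Theorem 3 assumes separate samples, so that selection depends on losses alone, as in the correlational query model of [9, 10]. It therefore covers every mechanism that needs only inverse-polynomially accurate estimates. It does not cover mechanisms that exploit correlations between sampling errors.

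## 3 Algorithm

### 3.1 Hard-thresholding mutations

For a $k$-sparse unit vector $w$, define

$$\mathcal M_k(w)=\{w,-w\}\cup\left\{\frac{H_k(w\pm\eta e_i)}{\|H_k(w\pm\eta e_i)\|}\ :\ i\in[d],\ \eta\in\{\tfrac12,\tfrac14,\dots\},\ \eta\ge\tau\right\}.$$

These are the probes of [5] with supports of size one, taken at all dyadic scales and then thresholded. The set has $O(d\log(1/\tau))$ elements.

Call a point $o\in\mathbb R^d$ *$q$-deep* if $\Pr[\langle a,x-o\rangle\ge0]\ge q$ for every nonzero $(k+k^*)$-sparse $a$. Given a $k^*$-sparse unit vector $u$, put
$$L_o(w)=\Pr\big[\operatorname{sign}\langle w,x-o\rangle\ne\operatorname{sign}\langle u,x-o\rangle\big].$$
Let $B=B(\kappa,q)=(2\kappa/q)^{C_0}$, where $C_0$ is a sufficiently large absolute constant.

**Proposition 1** (Proof in Appendix B.2). *Let Assumptions 1 and 2 hold with $s\ge k+k^*$, and let $o$ be $q$-deep. Let $w$ be a $k$-sparse unit vector with $0<L_o(w)\le2/3$, and put $r=\|w-u\|$. Let $F$ contain the supports of $w$ and $u$, with $3\le|F|\le k+k^*$. Then there is $g\in\mathbb R^F$ such that:*

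*(a) $L_o(w)\le Br$;*

*(b) $\langle g,u-w\rangle\le-r/B$;*

*(c) $L_o(w+\delta)\le L_o(w)+\langle g,\delta\rangle+\frac Br\|\delta\|^2$ for all $\delta\in\mathbb R^F$ with $\|\delta\|\le1/B$.*

For $o=0$, comparisons between error and angle such as (a) are standard [2], and an analogue of (b) is known for a sigmoidal surrogate [8]. Part (c) is what allows finite mutations of the 0-1 loss itself.

**Proposition 2** (Proof in Appendix B.3). *In the setting of Proposition 1, suppose that $k\ge1025B^4k^*$ and $L_o(w)\ge40B^4k\tau$. Then some $w'\in\mathcal M_k(w)$ satisfies*
$$L_o(w')\le\Big(1-\frac1{40B^4k}\Big)L_o(w).$$

### 3.2 The mechanism for arbitrary thresholds

For a homogeneous target we can take $o=0$. In general we must find a deep point on the unknown target hyperplane. Because $D$ is centered, the centroids of both classes lie on the line spanned by $m=\mathbb E[f(x)x]$. The segment between them consists of deep points and crosses the hyperplane. We therefore evolve a sparse approximation $v$ to the direction of $m$, and then try the points $o=\lambda v$.

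Re-centering along $m$ is familiar from learning under the Gaussian distribution [7]. To pass between trials we use two devices of Feldman [9]: slow neutral fading, and a small rescaling that lets selection test the current loss.

Given a balance parameter $p\in(0,1/2]$, put $B=B(\kappa,p/6)$ and

$$k=\lceil1025B^4\rceil k^*,\qquad \gamma_0=\frac{p^2}{4\sqrt{\kappa(k+k^*)}},\qquad k_0=\lceil(192/\gamma_0)^2\rceil,$$

$$R=\frac{120}{\gamma_0^2},\qquad \tau=\min\Big\{\frac{\varepsilon}{1280B^4k},\frac1{8R^2}\Big\},\qquad \pi_0=\frac{\tau}{1-3\varepsilon/4}. \tag{2}$$

Let $\operatorname{clip}$ denote truncation to $[-1,1]$.

> **Algorithm 1: Evolution by hard-thresholding**
>
> **Representation.** A $k_0$-sparse unit vector $v$, a $k$-sparse unit vector $w$, and a position on a cyclic clock.
>
> **Stages.** The clock visits the following stages in order. Each stage has a gate.
> 1. One stage with gate $\operatorname{clip}(\langle v,x\rangle/R)$, that is, a threshold gate whose threshold is uniform on $[-R,R]$.
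> 2. For each $\sigma=\pm1$ and each $\lambda\in(\tau/\sqrt\kappa)\mathbb Z$ with $|\lambda|\le1/p$, one stage with gate $\operatorname{sign}\langle w,x-\lambda v\rangle$. Entering this stage resets $w$ to $\sigma e_1$.
> 3. Two stages with the constant gates $+1$ and $-1$.
>
> **Positions.** Each position of a stage specifies a number $\pi$. The hypothesis is the gate with its output flipped with probability $\pi$. Within a stage, $\pi$ falls from $1/2$ to $0$ in steps of at most $\tau/4$, jumps to $\pi_0$, and rises to $1/2$ in steps of at most $\tau/4$.
>
> **Offspring.** A *tick* is the parent with its clock advanced by one position.
> - If $\pi>0$, the only offspring is the tick.
> - If $\pi=0$, the offspring are the mutants and an equal number of copies of the tick. In a stage of type 1, the mutants replace $v$ by the elements of $\mathcal M_{k_0}(v)$. In type 2, they replace $w$ by the elements of $\mathcal M_k(w)$. In type 3, the only mutant is the parent itself.

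## 4 Convergence analysis

Fix any horizon $T$, and use samples of size $C(\tau\varepsilon)^{-2}\log\frac{dT}{\tau\varepsilon}$. Homogeneous targets need neither a clock nor randomized gates.

**Theorem 1** (Proof in Appendix C.1). *Put $B=B(\kappa,1/e)$, $k=\lceil1025B^4\rceil k^*$ and $\tau=\varepsilon/(160B^4k)$. Let Assumptions 1 and 2 hold with $s\ge k+k^*$, and let $f=\operatorname{sign}\langle u,x\rangle$ for a $k^*$-sparse unit vector $u$. Use the representations $\operatorname{sign}\langle w,x\rangle$, with $w$ a $k$-sparse unit vector, and the mutator $\mathcal M_k$.*

*From any start, the following holds up to generation $T$ with probability at least $1-\varepsilon$. The loss decreases strictly until it is below $\varepsilon/2$, which takes $\kappa^{O(1)}\cdot O(k^*/\varepsilon)$ generations, and it stays at most $\varepsilon$ afterwards.*

**Theorem 2** (Proof in Appendix C.2). *Take the parameters (2), and let Assumptions 1 and 2 hold with $s\ge k_0+2$. Let $f=\operatorname{sign}(\langle u,x\rangle-b)$ with $u$ being $k^*$-sparse. Suppose that the less likely label has probability at least $p$ or at most $\varepsilon/4$.*

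*From any start, with probability at least $1-\varepsilon$, at most $\mathrm{poly}(k^*,\kappa,1/p,1/\varepsilon)$ of the first $T$ generations of Algorithm 1 have loss above $\varepsilon$. This bound is independent of $d$ and $T$. Every hypothesis is a single, possibly noisy, gate with fan-in at most $(2\kappa/p)^{O(1)}k^*$.*

**Progress against thresholding error.** At distance $r$ from the target, the curvature in Proposition 1 is of order $1/r$. When the descent direction lies mainly off the current support, adding a missing coordinate gains about $r/k^*$. The smallest current weight is at most $r/\sqrt{k-k^*}$, so deleting it costs about $r/k$ in second order. Both quantities are linear in $r$. This is why one sparsity level suffices at every accuracy.

### 4.1 Independence of the dimension

With $p=\varepsilon/4$, the balance condition of Theorem 2 holds for every target. Choosing $T$ just above the bound in that theorem gives the positive half of the answer.

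**Corollary 1.** *The class of all threshold functions is evolvable over the family of all isotropic log-concave distributions, and $k^*$-sparse threshold functions are attribute-efficiently evolvable over this family. The same holds under Assumptions 1 and 2 with $s\ge k_0+2$, with polynomial dependence on $\kappa$.*

**Remark 2 (Representations).** For constant $p$ and $\kappa$, the fan-in is $O(k^*)$, whatever $d$ and $\varepsilon$ are. Without a promise on the balance, our bound is $k^*\,\mathrm{poly}(\kappa/\varepsilon)$. Unlike the mechanism of Theorem 1, Algorithm 1 stores unexpressed information, and its loss can increase.

### 4.2 Necessity of the assumptions

**Theorem 3** (Proof in Appendix C.3). *Threshold functions with integer weights and threshold of magnitude at most $d$ are not evolvable, with any representations, over either of the following families:*

*(a) the distributions satisfying Assumption 3 with $\Delta=1/(12\sqrt3)$ and $G=\sqrt d$, even if the targets are homogeneous and $(\log d)^2$-sparse;*

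*(b) the log-concave distributions with mean of norm at most $1/100$ and covariance between $I/2$ and $2I$.*

Part (a) adapts Feldman's construction for conjunctions [10] so that it survives a constant amount of smoothing. Part (b) applies the hidden-direction method of [6] to the signed measure $fD$.

## 5 Conclusion

We have answered the question of Angelino and Kanade for the 0-1 loss. Threshold functions evolve under centered, well-conditioned log-concave distributions, through sparse gates and in a number of generations independent of the dimension. They do not evolve under smooth distributions, in the sampling model of Remark 1. We have not optimized the exponents. It remains open whether the fan-in can be made independent of the accuracy for very unbalanced targets.

# Supplementary material

## A Auxiliary lemmas

**Lemma A.1 (known facts).**

(i) Marginals of a log-concave density, and its restrictions to halfspaces, are log-concave [14].

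(ii) A log-concave density on $\mathbb R$ with variance $\sigma^2$ is at most $1/\sigma$. Every closed halfspace containing the mean of a log-concave distribution has mass at least $1/e$ [14].

(iii) Every isotropic log-concave density $\rho$ on $\mathbb R^3$ satisfies $\rho(y)\le Ce^{-c\|y\|}$ [13].

(iv) If $\rho$ is a log-concave density on $\mathbb R^3$ that is positive near $0$, then $z\mapsto\big(\int_0^\infty\rho(tz)t^2\,dt\big)^{-1/3}$ is convex and positively homogeneous ([3]; see [4, Section 2.5] for non-even $\rho$).

In particular, under Assumptions 1 and 2, the density of $\langle a,x\rangle$ is at most $\sqrt\kappa$ for every $s$-sparse unit vector $a$.

**Lemma A.2 (selection).** *With probability at least $1-\varepsilon/2$, all loss estimates in the first $T$ generations are accurate to within $\tau\varepsilon/16$. On this event, the following holds for an offspring whose true loss minus that of its parent is $\Lambda$.*

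- *If $\Lambda\le-2\tau$, it is beneficial. If $|\Lambda|\le\tau/2$, it is neutral.*
- *If it is beneficial, then $\Lambda\le-\tau/2$. If it is neutral, then $\Lambda\le3\tau/2$.*

*Proof.* Apply Hoeffding's inequality and a union bound to the $O(Td\log(1/\tau))$ estimates. Estimated differences are then accurate to within $\tau\varepsilon/8$, which gives the four implications. ∎

The next lemma compares the gain of a mutation with the cost of thresholding. Related exchange arguments appear in [1, 11].

**Lemma A.3.** *Let $\Phi$ be invariant under positive scaling, and let $w\in\mathbb R^F$ be a $k$-sparse unit vector. Let $0<\gamma\le\min\{1,M\}$ and $\gamma^2/(10M)\ge\tau$. Suppose that $g\in\mathbb R^F$ satisfies*
$$\Phi(w+\delta)\le\Phi(w)+\langle g,\delta\rangle+M\|\delta\|^2$$
*for all $2$-sparse $\delta\in\mathbb R^F$ with $\|\delta\|\le\gamma/M$. Suppose also that $|g_i|\ge\gamma$ for some $i$, and that either $w_i\ne0$ or $w_{(k)}\le\gamma/(16M)$. Then some $w'\in\mathcal M_k(w)$ has $\Phi(w')\le\Phi(w)-\gamma^2/(10M)$.*

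*Proof.* Choose a power of two $\eta\in(\frac\gamma{4M},\frac\gamma{2M}]$. Then $\tau\le\eta\le1/2$ and
$$\gamma\eta-M\eta^2\ge\frac{3\gamma^2}{16M}.$$
Consider $w-\eta\operatorname{sign}(g_i)e_i$. If $w_i\ne0$ or $\|w\|_0<k$, thresholding leaves this vector unchanged and we are done.

Otherwise $\eta>w_{(k)}$, so thresholding deletes a coordinate $j\neq i$ with $|w_j|=w_{(k)}>0$. If $|g_j|\ge\gamma$, apply the previous case to $j$ instead of $i$. If $|g_j|<\gamma$, the deletion adds at most
$$\gamma|w_j|+Mw_j^2\le\frac{17\gamma^2}{256M}$$
to the upper bound. The net gain is at least $31\gamma^2/(256M)>\gamma^2/(10M)$. ∎

## B Proofs of Section 3

### B.1 The angular density around a deep point

**Lemma B.1.** *Let $\rho$ be an isotropic log-concave density on $\mathbb R^3$, and suppose that every closed halfspace containing $o$ has mass at least $q$. For $z$ on the unit sphere, put*
$$A(z)=\int_0^\infty\rho(o+tz)\,t^2\,dt .$$
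*Then $1/B_0\le A\le B_0$ and $A$ is $B_0$-Lipschitz, where $B_0=(2/q)^{C}$.*

*Proof.* Let $\|y-o\|\le q/2$. One-dimensional marginal densities are at most $1$, so every halfspace with $y$ on its boundary has mass at least $q/2$. The set $\{\rho>\rho(y)\}$ is convex and omits $y$. Hence $\rho\le\rho(y)$ on some open halfspace with $y$ on its boundary.

By Markov's inequality, the mass outside the centered ball of radius $\sqrt{12/q}$ is at most $q/4$. Therefore
$$\rho(y)\cdot\tfrac{4\pi}3(12/q)^{3/2}\ge q/4 .$$
Thus $\rho(y)\ge cq^{5/2}$, and integrating over $t\le q/2$ gives $A\ge cq^{11/2}$.

Chebyshev's inequality gives $\|o\|\le q^{-1/2}$. Lemma A.1(iii) then gives $A\le C(1+\|o\|^2)\le C'/q$.

By Lemma A.1(iv), $N=A^{-1/3}$ extends to a subadditive, positively homogeneous function. It is therefore Lipschitz with constant $\max_{\|z\|=1}N(z)$. So $A=N^{-3}$ is Lipschitz on the sphere with constant at most $3\max N/(\min N)^4$, which is polynomial in $1/q$. ∎

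### B.2 Proof of Proposition 1

Only the coordinates in $F$ matter. Let $\Sigma$ be their covariance, so that $I/\kappa\preceq\Sigma\preceq I$, and put $|a|=(a^\top\Sigma a)^{1/2}$. Let $\bar w=w/|w|$ and $\bar u=u/|u|$, and let $\theta$ be their angle in this norm. In Steps 1 and 2 we use whitened coordinates, in which $|\cdot|$ is the Euclidean norm, and we move the origin to $o$. Let $\rho$ be the resulting log-concave density.

**Step 1: error and angle.** Project onto any three-dimensional subspace containing $\bar w$ and $\bar u$. The direction of the projected point has a density $A$ on the sphere, to which Lemma B.1 applies. The two classifiers disagree on a region of area $4\theta$, and agree on a region of area $4(\pi-\theta)$. Since $0<L_o(w)\le2/3$, we get $\theta>0$ and $\pi-\theta\ge1/(12B_0)$. Hence
$$L_o(w)\le4B_0\theta,\qquad \sin\theta\ge\frac{\theta(\pi-\theta)}\pi\ge\frac\theta{12\pi B_0}. \tag{3}$$

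**Step 2: expansion of the loss.** Define the linear functional
$$\bar g(\delta)=-\int_{\bar w^\perp}\operatorname{sign}\langle\bar u,y\rangle\,\langle\delta,y\rangle\,\rho(y)\,dy .$$
It satisfies $\bar g(\bar w)=0$.

First let $\delta\perp\bar w$ with $|\delta|\le1$, and project onto a three-dimensional subspace containing $\bar w,\bar u,\delta$. Write the points of its unit sphere as $\bar w\sin\varphi+\omega\cos\varphi$, with $\omega$ on the unit circle orthogonal to $\bar w$. Choose the axes so that $\langle\bar u,\omega\rangle=\omega_1\sin\theta$, and put $V=\langle\delta,\omega\rangle$. Fubini's theorem and polar coordinates give
$$\bar g(\delta)=-\int\operatorname{sign}(\omega_1)\,V\,A(\omega)\,d\omega. \tag{4}$$
In particular,
$$|\bar g(\delta)|\le4B_0|\delta|,\qquad \bar g(\bar u)\le-\frac{4\sin\theta}{B_0}. \tag{5}$$

Replacing $\bar w$ by $\bar w+\delta$ changes the prediction exactly for $\varphi$ between $-\arctan V$ and $0$. Therefore
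$$L_o(\bar w+\delta)-L_o(\bar w)=-\int\!\!\int_{-\arctan V}^0 Y\,A(\bar w\sin\varphi+\omega\cos\varphi)\cos\varphi\,d\varphi\,d\omega, \tag{6}$$
where $Y=\operatorname{sign}(\cos\theta\tan\varphi+\omega_1\sin\theta)$ is the label. We pass from (6) to (4) by three replacements.

- On the range of integration, $|\tan\varphi|\le|\delta|$. So $Y=\operatorname{sign}(\omega_1)$ unless $|\omega_1|\le|\delta|/\sin\theta$. These exceptional $\omega$ have measure at most $2\pi|\delta|/\sin\theta$. Replacing $Y$ by $\operatorname{sign}(\omega_1)$ costs at most $CB_0|\delta|^2/\sin\theta$.
- By Lemma B.1, replacing $A(\cdot)\cos\varphi$ by $A(\omega)$ costs at most $CB_0|\delta|^2$.
- Replacing $\arctan V$ by $V$ costs at most $CB_0|\delta|^2$.

We conclude that
$$\big|L_o(\bar w+\delta)-L_o(\bar w)-\bar g(\delta)\big|\le\frac{CB_0|\delta|^2}{\sin\theta}. \tag{7}$$

Now let $\delta=\alpha\bar w+\delta_\perp$ be arbitrary with $|\delta|\le1/2$. By scale invariance, $L_o(\bar w+\delta)=L_o(\bar w+\delta_\perp/(1+\alpha))$. The vector $\delta_\perp/(1+\alpha)$ has norm at most $2|\delta|$, and differs from $\delta_\perp$ by at most $2|\delta|^2$. By (5), inequality (7) holds for this $\delta$ too, with a larger $C$.

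**Step 3: return to the original coordinates.** In any norm, the normalizations of two vectors $a,a'$ are at distance at most $2\|a-a'\|/\|a\|$. Applying this in both norms gives
$$\frac r{2\sqrt\kappa}\le|\bar w-\bar u|\le2\sqrt\kappa\,r,\qquad\text{so}\qquad \frac r{2\sqrt\kappa}\le\theta\le\pi\sqrt\kappa\,r .$$
With (3), this proves (a) and shows that $\sin\theta\ge r/(24\pi B_0\sqrt\kappa)$.

Define $g$ by $\langle g,\delta\rangle=\bar g(\delta)/|w|$. Then $\langle g,u-w\rangle=\bar g(\bar u)|u|/|w|$. Since $|u|/|w|\ge\kappa^{-1/2}$, part (b) follows from (5).

Finally, $L_o(w+\delta)=L_o(\bar w+\delta/|w|)$ and $|\delta|/|w|\le\sqrt\kappa\|\delta\|$. So (c) follows from (7). ∎

### B.3 Proof of Proposition 2

We apply Lemma A.3 with $\Phi=L_o$ and $M=B/r$. Split $\langle g,u-w\rangle$ into the contribution of $\operatorname{supp}w$ and that of $\operatorname{supp}u\setminus\operatorname{supp}w$. By Proposition 1(b), one of them is at most $-r/(2B)$.

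If it is the first, Cauchy–Schwarz gives $i\in\operatorname{supp}w$ with $|g_i|\ge\gamma:=1/(2B\sqrt k)$.

If it is the second, there is $i$ with $|g_i|\ge\gamma:=1/(2B\sqrt{k^*})$. When $w$ has $k$ nonzero entries, at least $k-k^*$ of them lie outside $\operatorname{supp}u$. Otherwise $w_{(k)}=0$. Either way,
$$w_{(k)}\le\frac r{\sqrt{k-k^*}}\le\frac r{32B^2\sqrt{k^*}}=\frac\gamma{16M}.$$

In both cases $\gamma\le1$, and $\gamma/M\le1/B$ because $r\le2$. By Proposition 1(a),
$$\frac{\gamma^2}{10M}\ge\frac r{40B^3k}\ge\frac{L_o(w)}{40B^4k}\ge\tau .$$
Lemma A.3 now gives the claim. ∎

## C Proofs of Section 4

### C.1 Proof of Theorem 1

Work on the event of Lemma A.2. By Lemma A.1(ii), the origin is $1/e$-deep. If the loss lies in $[\varepsilon/2,2/3]$, Proposition 2 gives a mutant that gains at least $2\tau$. If the loss exceeds $2/3$, the mutant $-w$ gains at least $1/3$.

So while the loss is at least $\varepsilon/2$, a beneficial offspring is selected and the loss falls by at least $\tau/2$. This lasts at most $2/\tau$ generations. From a loss below $\varepsilon/2$, the next loss is at most $\varepsilon/2+3\tau/2\le\varepsilon$. Since the loss decreases whenever it is at least $\varepsilon/2$, it never exceeds $\varepsilon$ again. ∎

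### C.2 Proof of Theorem 2

Work on the event of Lemma A.2. Flipping a gate of loss $L$ with probability $\pi$ gives loss $L+\pi(1-2L)$. Hence every tick from a position with $\pi>0$ is neutral. This includes ticks between stages, where both losses equal $1/2$. At $\pi=0$ the parent is among the offspring, so selection always has a candidate.

At $\pi=0$, the tick changes the loss by $\pi_0(1-2L)$. This is at least $\tau(1+\varepsilon/4)$ if $L\le\varepsilon/4$, and at most $\tau(1-\varepsilon/4)$ if $L\ge\varepsilon/2$. Estimated differences are accurate to within $\tau\varepsilon/8$, so at $\pi=0$

$$\text{the tick is deleterious if }L\le\varepsilon/4,\text{ and is not deleterious if }L\ge\varepsilon/2. \tag{8}$$

We first show that the clock cannot complete a cycle that begins with the first stage. If one label has probability at most $\varepsilon/4$, then by (8) the clock cannot pass the appropriate constant stage. So in Steps 1–3 we assume that the label probabilities $p_+,p_-$ are at least $p$, and we normalize $\|u\|=1$.

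**Step 1: the first stage finds the direction of $m$.** We claim that, when the clock leaves the position $\pi=0$ of the first stage,
$$\|m-\langle m,v\rangle v\|_\infty\le\gamma_0. \tag{9}$$

Let $\Phi(v)=-\langle m,v\rangle/\|v\|$. At a unit vector its gradient is $-(m-\langle m,v\rangle v)$. For $s$-sparse $a$ we have $|\langle m,a\rangle|\le\mathbb E|\langle a,x\rangle|\le\|a\|$. So on any set of at most $s$ coordinates, $m$ has norm at most $1$, and the Hessian of $\Phi$ has norm at most $6/\|v\|^2$. The expansion required in Lemma A.3 therefore holds with $F=[d]$ and $M=12$, for all $2$-sparse $\delta$ with $\|\delta\|\le1/2$.

Moreover $v_{(k_0)}\le k_0^{-1/2}\le\gamma_0/192$. If (9) fails, Lemma A.3 gives a mutant that lowers $\Phi$ by at least $\gamma_0^2/120=1/R$.

Since $|\operatorname{clip}(z)-z|\le z^2/4$, the loss of the gate is within $1/(8R^2)$ of $\frac12+\frac{\Phi(v)}{2R}$. That mutant therefore lowers the loss by at least $1/(4R^2)\ge2\tau$, and it is beneficial. The tick is neutral, because here $|1-2L|\le1/R$ and $\pi_0\le2\tau$. So the tick is not selected while (9) fails. This proves the claim, and $v$ stays fixed for the rest of the cycle.

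**Step 2: some $\lambda v$ is deep and nearly on the target hyperplane.** Because $\mathbb Ex=0$, the class centroids are
$$c_\pm=\mathbb E[x\mid f=\pm1]=\pm\frac m{2p_\pm}.$$
Put $\tilde c_\pm=\pm\langle m,v\rangle v/(2p_\pm)$. By (9), every $(k+k^*)$-sparse unit vector $a$ satisfies
$$|\langle a,\tilde c_\pm-c_\pm\rangle|\le\frac{\sqrt{k+k^*}\,\gamma_0}{2p}=\frac p{8\sqrt\kappa}. \tag{10}$$

Each class-conditional distribution is log-concave, so $c_+$ and $c_-$ are $p/e$-deep by Lemma A.1(ii). The density of $\langle a,x\rangle$ is at most $\sqrt\kappa$, so by (10) the points $\tilde c_\pm$ are $(p/e-p/8)$-deep. The same holds on the segment joining them, since a linear function on a segment is maximized at an endpoint.

Within each class, $|\langle u,x\rangle-b|$ has density at most $\sqrt\kappa/p$, and hence mean at least $p/(2\sqrt\kappa)$. By (10), the points $\tilde c_+$ and $\tilde c_-$ lie on opposite sides of the target hyperplane. Their segment meets it at a point $\lambda^*v$ with $|\lambda^*|\le1/(2p)$.

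Choose a grid value $\lambda$ within $\tau/\sqrt\kappa$ of $\lambda^*$, and put $o=\lambda v$. This point has depth at least $p/e-p/8-\tau\ge p/6$. Also, $\operatorname{sign}\langle u,x-o\rangle$ differs from $f$ with probability at most $\tau$. So the loss $L$ of the gate $\operatorname{sign}\langle w,x-o\rangle$ satisfies
$$|L-L_o(w)|\le\tau\quad\text{for every }w\ne0. \tag{11}$$

**Step 3: the clock stops.** One of the two stages with this $\lambda$ reaches $\pi=0$ with $L\le1/2$, because their initial gates are opposite. In that stage there are two cases.

- Suppose that $\varepsilon/4<L\le1/2$. Then $\varepsilon/8\le L_o(w)\le2/3$. By Proposition 2, some mutant lowers $L_o$ by at least $4\tau$, and by (11) it lowers $L$ by at least $2\tau$. The tick does not lower the loss, so a beneficial mutant is selected.
- Suppose that $L\le\varepsilon/4$. Then the tick is deleterious by (8), and the next loss is at most $\varepsilon/4+3\tau/2\le1/2$.

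By induction, the clock never leaves this position.

**Step 4: counting generations.** The clock has $J=O(\sqrt\kappa/(p\tau^2))$ positions. By the above, it ticks at most $2J$ times from any start.

Call a generation *idle* if the parent has loss at least $\varepsilon/2$ and no offspring is beneficial. In an idle generation with accurate estimates, the ticks are neutral by (8), and they make up at least half of the offspring. The clock then advances with conditional probability at least $1/2$.

Put $I=8J+\lceil8\log(2/\varepsilon)\rceil$, and stop the process at the first inaccurate estimate. The probability that $I$ idle generations occur with at most $2J\le I/4$ ticks is at most $e^{-I/8}\le\varepsilon/2$. So with overall probability at least $1-\varepsilon$, all estimates are accurate and fewer than $I$ generations are idle.

Consider $\Psi=\max\{L,3\varepsilon/4\}\in[0,1]$. An idle generation raises $\Psi$ by at most $3\tau/2$. No other generation raises it, since a neutral step from $L<\varepsilon/2$ ends below $3\varepsilon/4$. A non-idle generation with $L>\varepsilon$ lowers $\Psi$ by at least $\tau/2$. The number of generations with $L>\varepsilon$ is therefore at most $4I+2/\tau$, which is polynomial in $k^*,\kappa,1/p,1/\varepsilon$.

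The fan-in is at most $k_0$, and $k_0=(2\kappa/p)^{O(1)}k^*$ by (2). ∎

### C.3 Proof of Theorem 3

**Lemma C.1.** *Let $L_\omega$ be the loss on a random instance $\omega$. Suppose that a fixed function $L_{\rm ref}$, with values in $[2\varepsilon,1]$, satisfies*
$$\mathbb E_\omega|L_\omega(h)-L_{\rm ref}(h)|\le\delta\quad\text{for every hypothesis }h.$$
*Consider a mechanism, run from a fixed start, that evaluates hypotheses on at most $Q$ examples in total. It reaches loss at most $\varepsilon$ with probability at most $Q\delta+(Q+1)\delta/\varepsilon$.*

*Proof.* Each evaluation of $h$ on a fresh example yields a Bernoulli variable with mean $L_\omega(h)$. Define a reference run in which the mean is $L_{\rm ref}(h)$ instead. This run is independent of $\omega$. Couple the two runs with common uniform variables. They differ with probability at most $Q\delta$.

The reference run has at most $Q+1$ parents. By Markov's inequality, each of them has $L_\omega\le\varepsilon$ with probability at most $\delta/\varepsilon$. ∎

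Take $\varepsilon=1/d$. For each fixed integer $n$ and all large $d$, we construct instances with $\delta\le d^{-cn}$. Since $n$ is arbitrary, Lemma C.1 then excludes every polynomial bound on $Q$.

**Part (a).** Index the coordinates by $0,\dots,d-1$. Put $\ell=\lfloor\frac n2\log_2d\rfloor$ and $p=\ell^{-n}$, and let $S$ be a uniformly random $\ell$-subset of $[d-1]$. For $z\in\{\pm1\}^{d-1}$, write $\chi_U(z)=\prod_{i\in U}z_i$ and define
$$\mu_+(z)=1+p\sum_{U\subseteq S,\ 1\le|U|\le n}\chi_U(z),\qquad \mu_-(z)=p\sum_{U\subseteq S}\chi_U(z).$$
The first sum has at most $\ell^n$ terms, so $0\le\mu_+\le2$. The function $\mu_-$ equals $p2^\ell$ when $z_i=1$ for all $i\in S$, and vanishes otherwise. Thus $(\mu_++\mu_-)/(1+p)$ is a probability density with respect to the uniform measure.

Draw $z$ from this mixture. Independently draw a uniform sign $\sigma$ and a uniform $\xi\in[-\frac16,\frac16]^d$. Set
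$$x=\tfrac12\big(\sigma(1,z)+\xi\big),\qquad f(x)=\operatorname{sign}\Big(\ell x_0-2\sum_{i\in S}x_i\Big).$$
The law of $x$ satisfies Assumption 3 with the stated parameters, and $f$ is $(\log d)^2$-sparse for large $d$.

Twice the argument of the sign equals $\sigma(\ell-2\sum_{i\in S}z_i)$, up to an error of at most $\ell/2$. Hence $f=-\sigma$ on the component $\mu_-$. On the component $\mu_+$, we have $f=\sigma$ unless $\sum_{i\in S}z_i\ge\ell/4$. By Hoeffding's inequality, this exception has probability at most $2e^{-\ell/32}$.

For a hypothesis $h$, let $P(z)=\mathbb E_{\sigma,\xi}[\sigma h(x)]\in[-1,1]$. This function does not depend on $S$. In terms of its Fourier coefficients, the loss of $h$ is within $2e^{-\ell/32}$ of
$$\frac12-\frac{1-p}{2(1+p)}\hat P(\emptyset)+\frac p{2(1+p)}\sum_{U\subseteq S,\ |U|>n}\hat P(U).$$
Let $L_{\rm ref}(h)$ be the sum of the first two terms. It is at least $p/(1+p)$, which exceeds $2/d$ for large $d$.

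We have $\Pr[U\subseteq S]\le(\ell/(d-1))^{|U|}$. By Cauchy–Schwarz and Parseval's identity,
$$\mathbb E_S\Big|\sum_{U\subseteq S,\ |U|>n}\hat P(U)\Big|\le2^{\ell/2}\Big(\frac\ell{d-1}\Big)^{n/2}.$$
Since $2^{\ell/2}\le d^{n/4}$, both error terms are at most $d^{-cn}$ for large $d$.

**Part (b).** Let $Z$ be standard normal, and let $\mathrm{He}_j$ be the Hermite polynomials. They are linearly independent on $(-1,1)$. Hence there are smooth functions $\phi_1,\dots,\phi_n$, supported in that interval, such that
$$\mathbb E[\phi_i(Z)\mathrm{He}_j(Z)]=\mathbf 1\{i=j\}\qquad\text{for }0\le j\le n.$$
For $\theta>1$, put $p=\Pr[Z>\theta]$ and
$$\phi=2\sum_{j=1}^n\mathbb E\big[\mathrm{He}_j(Z)\mathbf 1\{Z>\theta\}\big]\,\phi_j .$$

As $\theta\to\infty$, the function $\phi$ tends to zero together with its first two derivatives. So there is $\theta_0(n)>1$ such that, for $\theta\ge\theta_0(n)$, we have $|\phi|\le1/2$ and the standard normal density multiplied by $1+\phi$ is a log-concave probability density. We may also require that its mean has magnitude at most $1/100$ and that its variance lies in $[1/2,2]$. Choose $\theta\in[\theta_0,\theta_0+1]$ with $\theta\sqrt d$ an integer.

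For a uniformly random $u\in\{\pm1\}^d$, put $y=\langle u,x\rangle/\sqrt d$. Let $D$ have density $1+\phi(y)$ with respect to $N(0,I)$, and let
$$f(x)=\operatorname{sign}\big(\theta\sqrt d-\langle u,x\rangle\big).$$
For large $d$, this instance belongs to the stated family. The signed measure $fD$ has density $1-2p+\psi(y)$ with respect to $N(0,I)$, where
$$\psi(y)=2p-2\cdot\mathbf 1\{y>\theta\}+\phi(y).$$
By construction, $|\psi|\le3$ and $\psi$ is orthogonal to $\mathrm{He}_0,\dots,\mathrm{He}_n$.

Write $\psi_u(x)=\psi(y)$, and take inner products of functions in $L^2(N(0,I))$. Define
$$L_{\rm ref}(h)=\tfrac12-\tfrac12(1-2p)\langle h,1\rangle .$$
It is at least $p$, which exceeds $2/d$ for large $d$. The true loss differs from it by $\frac12|\langle h,\psi_u\rangle|$.

The Hermite expansion gives $|\langle\psi_u,\psi_{u'}\rangle|\le9\,|\langle u,u'\rangle/d|^{n+1}$. We bound the operator norm of $\mathbb E_u[\psi_u\otimes\psi_u]$ by its Hilbert–Schmidt norm. For independent $u,u'$, Khintchine's inequality then yields
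$$\mathbb E_u\langle h,\psi_u\rangle^2\le\big(\mathbb E_{u,u'}\langle\psi_u,\psi_{u'}\rangle^2\big)^{1/2}=O_n\big(d^{-(n+1)/2}\big).$$
So $\delta\le d^{-n/4}$ for large $d$. ∎
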